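# The Sample Complexity of Hadamard Wirtinger Flow over the Complex Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a $k$-sparse signal in dimension $n$ from noiseless Gaussian intensity measurements by Hadamard Wirtinger flow (HWF), that is, by unregularized gradient descent under the parametrization $x=u\odot u-v\odot v$. Existing theory treats real signals and regards the complex case as analogous. We show that the two cases have different sample complexities in the limit of vanishing initialization, step size and rounding error. For signals with a bounded ratio of $\ell_1$ to $\ell_2$ norm, real HWF needs $k$ measurements up to logarithmic factors. Complex HWF needs $\Gamma^2$ measurements up to logarithmic factors, where $\Gamma\in[\sqrt k,k]$ is an explicit function of the moduli of the entries. For entries that decay geometrically with ratio $q$, complex HWF has a sharp exact recovery threshold at
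$$m=4\pi\,\frac{1-q}{1+q}\,\frac{k^2}{\log^2k}.$$

## 1 Introduction

In phase retrieval one observes only the intensities of linear measurements of a signal. In imaging applications the signal is complex and often sparse. For a $k$-sparse signal and Gaussian measurements, the guarantees for standard gradient methods require order $k^2\log n$ samples (Cai et al., 2016; Wang et al., 2018). When one entry carries a constant fraction of the norm, order $k\log n$ samples suffice for methods that enforce sparsity explicitly (Cai et al., 2022; Xu et al., 2025).

Wu and Rebeschini (2020a) introduced Hadamard Wirtinger flow, which uses no thresholding, no penalty and no knowledge of $k$. Their experiments suggest a sample complexity of order $k(x^*_{max})^{-2}\log(n/k)$, where $x^*_{max}$ is the largest modulus of an entry of the normalized signal. They later proved convergence of the closely related hypentropy mirror descent from about $k^2$ real measurements, assuming that all non-zero entries are $\Omega(1/\sqrt k)$ (Wu and Rebeschini, 2020b, 2021). All three papers work over $\mathbb R$ and remark that the method carries over to $\mathbb C$. The first supports this with a simulation.

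We ask whether HWF needs the same number of measurements over $\mathbb C$ as over $\mathbb R$. It does not. The gap is largest for rapidly decaying signals, which are among the easiest for other methods.

### 1.1 Our Contributions

First, we prove a lower bound for each signal. If $n\ge k^5$, complex HWF needs $\Gamma(x^*)^2/\log^3k$ measurements, up to a constant, where $\Gamma$ is defined in (2). Below this level, some entry of the signal is never learned.

Second, we prove an upper bound that matches this up to logarithms whenever $\|x^*\|_1/\|x^*\|_2$ is bounded. It needs no assumption on the smallest entry and is, to our knowledge, the first recovery guarantee for complex HWF. On the same class, real HWF needs only $O(k\log^4n)$ measurements.

Third, we determine the threshold for geometrically decaying signals, including its constant.

These results concern the limit described in Section 3, in which the initialization, the step size and random rounding errors all tend to zero. We do not prove them in exact arithmetic.

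## 2 Sparse Phase Retrieval

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. The signal $x^*\in\mathbb K^n$ is a unit vector with support $\mathcal S$ of size $k$. The matrix $A\in\mathbb K^{m\times n}$ has independent standard Gaussian entries over $\mathbb K$, with $\mathbb E|A_{ji}|^2=1$, and columns $a_1,\dots,a_n$. We observe $Y=|Ax^*|^2$. Products, powers and moduli of vectors are entrywise, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{dist}(x,x^*)=\min_{c\in\mathbb K,|c|=1}\|x-cx^*\|$. The empirical risk and its gradient are
$$F(x)=\frac1{4m}\big\||Ax|^2-Y\big\|^2,\qquad \nabla F(x)=A^{\mathsf H}R(x),\qquad R(x)=\frac1m\big(|Ax|^2-Y\big)\odot Ax. \tag{1}$$

For a vector $x$ with non-zero moduli $x_{(1)}\ge\dots\ge x_{(k)}$, define
$$\Gamma(x)=\sum_{i=1}^k\frac{x_{(i)}}{\big(x_{(i)}^2+\dots+x_{(k)}^2\big)^{1/2}}. \tag{2}$$
The $i$-th term lies between $(k-i+1)^{-1/2}$ and $1$. For $i<k$, its square is at most the logarithm of the ratio of two consecutive tail sums. With the Cauchy–Schwarz inequality, this gives
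$$\sqrt k\le\Gamma(x)\le k,\qquad \Gamma(x)^2\le k\big(1+2\log(\|x\|/x_{(k)})\big). \tag{3}$$

Listing the entries in any other order can only decrease the sum (2). Indeed, let $a\ge b$ be adjacent entries followed by a tail of norm $r$, and set $S_a^2=a^2+r^2$, $S_b^2=b^2+r^2$ and $S^2=a^2+b^2+r^2$. Placing $a$ first rather than second adds
$$\frac{a^2b}{SS_b(S+S_b)}-\frac{ab^2}{SS_a(S+S_a)}\ge0.$$

## 3 Hadamard Wirtinger Flow

HWF is gradient descent on $(u,v)\mapsto F(u^2-v^2)$, where we identify $\mathbb C$ with $\mathbb R^2$. Including a relative rounding error of size $\sigma$ in each update, it reads
$$\begin{aligned}X^t&=(U^t)^2-(V^t)^2,\\ U^{t+1}&=\big(U^t-2\eta\nabla F(X^t)\odot\overline{U^t}\big)\odot e^{\sigma\xi^t},\\ V^{t+1}&=\big(V^t+2\eta\nabla F(X^t)\odot\overline{V^t}\big)\odot e^{\sigma\tilde\xi^t}.\end{aligned} \tag{4}$$
The entries of $\xi^t$ and $\tilde\xi^t$ are independent and uniform on the unit ball of $\mathbb K$.

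We use the initialization of Wu and Rebeschini (2020a). All entries of $U^0$ and $V^0$ equal $\alpha$, except that $U^0_I=(\hat\theta/\sqrt3+\alpha^2)^{1/2}$, where $\hat\theta^2=\frac1m\sum_jY_j$. Their algorithm estimates the index $I$ of a large entry from the data, while we treat $I$ as given.

Put $L=\log(1/\alpha)$. With $n,m,k$ fixed, we let $\alpha\to0$ and require
$$\eta\to0,\qquad \log(L/\eta)\ll\log(1/\sigma)\ll L. \tag{5}$$
One such choice is $\eta=1/L$ and $\sigma=e^{-\sqrt L}$. Coordinates need order $L/\eta$ iterations to grow, so we consider the rescaled iterates $\tau\mapsto X^{\lfloor\tau L/(2\eta)\rfloor}$.

A *limit path* $x(\cdot)$ is a subsequential limit in distribution of the rescaled iterates in $L^1_{loc}[0,\infty)$, taken jointly with $A$. We write $R(\tau)=R(x(\tau))$ and $g(\tau)=\nabla F(x(\tau))$. We say that HWF *recovers* $x^*$ if $\operatorname{dist}(x(\tau),x^*)=0$ for all large $\tau$. All our probability bounds hold uniformly over limit paths.

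Define the *score* of coordinate $i$ by
$$s_i(\tau)=\Big|\int_0^\tau g_i\Big|\quad\text{if }\mathbb K=\mathbb R,\qquad\qquad s_i(\tau)=\int_0^\tau|g_i|\quad\text{if }\mathbb K=\mathbb C. \tag{6}$$
Coordinate $i\ne I$ is *activated* at time $\tau_i=\inf\{\tau:s_i(\tau)=1\}$, and we set $\tau_I=0$.

**Lemma 1** (Limit paths). *Run HWF with observations $Y$ on a set of columns $J\ni I$.*

1. *Every sequence $\alpha\to0$ has a limit path. Almost surely it is piecewise constant with finitely many jumps, and we take it right-continuous. The risk $F(x(\tau))$ is non-increasing and at most $F(X^0)$, and $x(\tau)\odot g(\tau)=0$. For every $\varepsilon>0$, the path lies in one connected component of $\{F\le F(x(0))+\varepsilon\}$.*
2. *All scores are at most $1$. If $i\neq I$ and $s_i(\tau)<1$, then $x_i(\tau)=0$. Over $\mathbb C$, we have $g_i(\tau)=0$ for all $\tau\ge\tau_i$.*
3. *For $D\subset J\setminus\{I\}$, the path can be coupled with a limit path $x^D$ for the columns $J\setminus D$ so that $x=x^D$ before time $\min_{i\in D}\tau_i$. Given $(Y,A_{J\setminus D})$, the path $x^D$ is independent of $A$.*

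The proof is in Appendix B. Over $\mathbb R$, gradients of opposite signs cancel in the score. Over $\mathbb C$, their moduli add up.

For least squares, the real rule in (6) is due to Pesme and Flammarion (2023), and it reflects the $\ell_1$ bias established by Woodworth et al. (2020). The complex rule is an instance of the accumulated utility rule proposed by Kunin et al. (2025), which is related to greedy low-rank learning (Li et al., 2021). Non-commuting parametrizations are known to fall outside the mirror descent framework in general (Li et al., 2022; Li et al., 2023). We use Lemma 1 as a tool, and prove it because we need it for a non-convex loss and together with its third claim.

The rounding errors let the iterates leave unstable equilibria, and they provide the coupling. Some genericity is needed for the complex rule, since for real data and $\sigma=0$ the complex iteration coincides with the real one.

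## 4 Support Recovery

Our first result limits the part of the support that complex HWF can ever find.

**Theorem 2.** *Let $\mathbb K=\mathbb C$, $k\le m\le k^2$ and $n\ge k^5$. Fix any $k$-sparse unit vector $x^*$ and any index $I$. With probability tending to one as $k\to\infty$, the set $\mathcal S'=\{i\in\mathcal S:\tau_i<\infty\}$ satisfies*
$$\Gamma(x^*_{\mathcal S'})^2\le Cm\log^3k,$$
*where $C$ is universal. In particular, if $m<\Gamma(x^*)^2/(C\log^3k)$, then some $i\in\mathcal S$ has $x_i(\tau)=0$ for all $\tau$, and HWF does not recover $x^*$.*

The proof is in Appendix C. It is not enough to show that off-support coordinates are activated, since HWF could later fit them to zero. The proof therefore follows the path to its end.

## 5 Parameter Estimation

**Theorem 3.** *Let $|x_I^*|\ge1/B$ for a constant $B$, and let $m\le n$. There is a constant $C=C(B)$ such that, with probability tending to one as $n\to\infty$, HWF recovers $x^*$ and activates no coordinate outside $\mathcal S$, provided that*
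$$m\ge Ck\|x^*\|_1^2\log^4n\quad\text{if }\mathbb K=\mathbb R,$$
$$m\ge C\big(\Gamma(x^*)^2\log n+k\|x^*\|_1^2\log^4n\big)\quad\text{if }\mathbb K=\mathbb C.$$

The proof is in Appendix D. If $\|x^*\|_1\le B$, then $x^*_{max}\ge1/B$. Since $\Gamma^2\ge k$, Theorems 2 and 3 then identify the complex sample complexity as $\Gamma(x^*)^2$ up to logarithms. The table gives examples, with logarithmic factors omitted.

| Modulus of the $i$-th entry | Real HWF | Complex HWF |
|---|---|---|
| $\propto i^{-a}$, $a>1$ | $k$ | $k$ |
| $\propto\exp(-i^{s})$, $0<s<1$ | $k$ | $k^{1+s}$ |
| $\propto q^i$, $0<q<1$ | $k$ | $k^2$ |

In the last case the transition is sharp.

**Theorem 4.** *Fix $q,\varepsilon\in(0,1)$ and $C_0\ge5$. Let $\mathbb K=\mathbb C$, $|x_i^*|\propto q^i$ for $i=1,\dots,k$, $I=1$ and $k^5\le n\le k^{C_0}$. Put*
$$m_*=4\pi\,\frac{1-q}{1+q}\,\frac{k^2}{\log^2k}.$$
*As $k\to\infty$, the probability that HWF recovers $x^*$ tends to one if $(1+\varepsilon)m_*\le m\le n$, and to zero if $k\le m\le(1-\varepsilon)m_*$.*

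Appendix A explains the constant, and Appendix E contains the proof.

**Remark 1** (Comparison with earlier work). The signals in Theorem 4 have $x^*_{max}=\Omega(1)$. The empirical law $k(x^*_{max})^{-2}\log(n/k)$ therefore does not extend to exact recovery of general complex signals. This contradicts none of the theorems of Wu and Rebeschini, which assume that all non-zero entries are $\Omega(1/\sqrt k)$. By (3), a polynomial gap between $\Gamma^2$ and $k$ requires a very large dynamic range, so the missed entries are small. For geometric signals, Theorem 2 gives an error floor of at least $\exp(-O(\sqrt m\log^{3/2}k))$ that persists as $\alpha\to0$.

## 6 Conclusion

Over $\mathbb C$, HWF accumulates the modulus of the sampling noise in every coordinate, and each new scale in the signal adds to the total. This makes its sample complexity depend on $\Gamma(x^*)$. It can be nearly quadratic in $k$ on signals for which the real algorithm is nearly linear.

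We expect the same thresholds in exact arithmetic, but a proof would have to exclude exceptional connections between saddle points. It also remains open to obtain bounds for fixed $\alpha$, to weaken the condition $n\ge k^5$, and to remove the factor $\|x^*\|_1^2$ from Theorem 3.

## A Understanding the Dynamics over the Complex Numbers

This appendix is heuristic and is not used in the proofs.

A small variable follows $\dot u=-g\bar u$. Over $\mathbb R$, it shrinks again when $g$ changes sign. Over $\mathbb C$, its phase turns until $u^2$ points along $-g$, and it then grows at rate $|g|$. Hambly and Lyons (2010) use the same effect in hyperbolic space to recover the length of a path.

Now take a geometric signal, and let $1-\mu$ be the typical score of a coordinate that has seen only noise. The next signal entry $j$ has this head start too, so it is activated at time $\mu/|x_j^*|$. The stage ending at this time has length $(1-q)\mu/|x_j^*|$. During it, a noise coordinate has mean gradient modulus $\sqrt{\pi/m}\,|x_j^*|/\sqrt{1-q^2}$. Each stage thus multiplies $\mu$ by $1-\vartheta$, where
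$$\vartheta=\sqrt{\frac{\pi(1-q)}{(1+q)m}}.$$
The scores fluctuate by about $k^{-1/2}$. Once $\mu$ falls to this level, noise coordinates are activated in bulk and fit the residual. Solving $e^{-k\vartheta}=k^{-1/2}$ gives $m=m_*$.

## B Proof of Lemma 1

Fix $A$ such that any $m$ or fewer columns are linearly independent, and consider $t\le T=O(L/\eta)$. In this appendix, constants may depend on $A$, and $o(1)$ refers to $\alpha\to0$. By (5), $T\sigma^c\to0$ for every $c>0$.

Since the law of $A$ does not depend on $\alpha$, convergence to a limit path is stable: $\mathbb E[f(A)\phi(X)]$ converges for bounded measurable $f$ and bounded continuous $\phi$. In particular, closed conditions proved for each fixed $A$ pass to the limit.

**Proof of the first claim.** We adapt the length argument of Absil et al. (2005). For a real polynomial $f$ on a compact set, the Łojasiewicz inequality gives a finite set $Z$ and $\beta\in[\frac12,1)$ with $\operatorname{dist}(f,Z)^\beta\le C\|\nabla f\|$. The function $\psi(y)=\int_0^y\operatorname{dist}(y',Z)^{-\beta}dy'$ is increasing and locally $(1-\beta)$-Hölder.

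Suppose that $f(p')\le f(p)-c\eta\|\nabla f(p)\|^2+O(\sigma)$. On the interval of length $c\eta\|\nabla f(p)\|^2$ below $f(p)$, we have $\operatorname{dist}(\cdot,Z)^\beta\le C\|\nabla f(p)\|$. Hence
$$\eta\|\nabla f(p)\|\le C\big(\psi(f(p))-\psi(f(p'))\big)+O(\sigma^{1-\beta}). \tag{7}$$

We first show that the iterates are bounded. Let $w_i=|U_i|^2+|V_i|^2$ and $W=\sum_iw_i$, and stop when $W$ exceeds a large constant $M$. Until then, with $g=\nabla F(X^t)$, the descent lemma gives
$$F(X^{t+1})\le F(X^t)-2\eta\sum_iw_i|g_i|^2+O(\sigma). \tag{8}$$
So $AX^t$ stays in a compact set that does not depend on $M$. An unrounded step multiplies $\operatorname{Re}(U_i\overline{V_i})$ by $1-4\eta^2|g_i|^2$, so this quantity stays $o(1)$. The identity $w_i^2=|X_i|^2+4(\operatorname{Re}U_i\overline{V_i})^2$ then gives $w_i=|X_i|+o(1)$.

If fewer than $m$ entries of $X^t$ have modulus at least one, linear independence of their columns bounds $X^t$. Hence there is $M_0$, independent of $M$, such that $W\ge M_0$ forces $w_i\ge1$ for $m$ indices. In that case $\sum_iw_i|g_i|^2\ge c\|R\|^2$.

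On a stretch of steps with $W\ge M_0$, apply (7) to the risk as a polynomial in $Ax$, whose gradient is $R$. This gives $\eta\sum_t\|R(X^t)\|\le C$. One step changes $W$ by
$$-4\eta\operatorname{Re}\langle R,AX^t\rangle+4\eta^2\sum_iw_i|g_i|^2+O(\sigma),$$
and the last two terms sum to $o(1)$ by (8). Thus $W\le M_0+C$ with $C$ independent of $M$. For large $M$ we never stop.

Now apply (7) to $f(u,v)=F(u^2-v^2)$. The length of the trajectory between two times is at most $C$ times the decrease of $\psi(F)$, plus $o(1)$. The iterates therefore have bounded variation, which gives tightness in $L^1_{loc}$.

Summing (8) shows that $\int\|\nabla f\|^2d\tau=O(1/L)$. In the limit, $x\odot g=0$ and $F(x(\tau))\in Z$ almost everywhere. The risk is non-increasing by (8), and the length bound shows that $x$ is constant wherever the risk is constant. The connectivity statement holds because the steps have size $o(1)$.

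**A coupling.** Let $\mathcal D$ be a set of the variables $U_i,V_i$. From any given state, run an auxiliary chain in which the variables in $\mathcal D$ are set to zero. Draw the rounding errors of the variables in $\mathcal D$ independently of this chain.

Suppose that the two chains agree outside $\mathcal D$ and that all variables in $\mathcal D$ have modulus at most $\sigma^2$. Their gradients then differ by $O(\sigma^4)$. This difference is offset by shifting the remaining entries of $\xi^t,\tilde\xi^t$ by $O(\sigma^3)$, which costs $O(\sigma^3)$ in total variation. Couple these entries maximally at each step. With probability $1-O(T\sigma^3)$, the chains agree outside $\mathcal D$ until a variable in $\mathcal D$ exceeds $\sigma^2$.

**Proof of the second claim.** Write $u_t=U_i^t$ and $g_t=\nabla F(X^t)_i$. The same argument applies to $V_i$ with $-g_t$ in place of $g_t$. Let $\varphi_t=2\arg u_t$ and $\omega_t=-g_te^{-\mathrm i\varphi_t}$. Then $u_{t+1}=u_t(1+2\eta\omega_t)e^{\sigma\xi_t}$, so
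$$\log|u_t|=\log|u_0|+2\eta\sum_{t'<t}\operatorname{Re}\omega_{t'}+o(L). \tag{9}$$
Over $\mathbb R$ we have $\omega_t=-g_t$, and the claim follows from (9) and boundedness. Over $\mathbb C$ we will show that
$$\eta\sum_{t<T}\big(|\omega_t|-\operatorname{Re}\omega_t\big)=o(L)\quad\text{in probability}. \tag{10}$$
Then, for $i\ne I$, both $L^{-1}\log|U_i|$ and $L^{-1}\log|V_i|$ converge to $s_i-1$, while $L^{-1}\log|U_I|$ converges to $s_I$. Boundedness gives $s_i\le1$ and $s_I=0$, and the claim follows.

An unrounded step increases $\varphi_t$ by $4\eta(1+O(\eta))\operatorname{Im}\omega_t$. Therefore
$$\operatorname{Re}\omega_{t+1}-\operatorname{Re}\omega_t=4\eta(1+O(\eta))(\operatorname{Im}\omega_t)^2+O(|g_{t+1}-g_t|+\sigma).$$
Since $g_t$ is bounded and has bounded variation, $\eta\sum_t(\operatorname{Im}\omega_t)^2=O(1)$ and $\operatorname{Re}\omega_t$ has bounded variation.

Fix $\varepsilon>0$ and call $t$ *bad* if $\operatorname{Re}\omega_t\le-\varepsilon$. Let $T_1=\lceil C\log(1/\sigma)/(\eta\varepsilon)\rceil=o(L/\eta)$ with $C$ large. We show that with probability $1-o(1)$ there is no run of $2T_1$ bad steps, using a two-trajectory argument as in Jin et al. (2017).

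After $T_1$ bad steps we have $|u_t|\le\sigma^2$, and this persists while the run lasts. Start the coupling with $\mathcal D=\{U_i\}$ at a time $t_0$ with $|u_{t_0}|\le\sigma^2$, and let $\tilde g_t$ be the gradient in the auxiliary chain. While the run and the coupling last,
$$\varphi_{t+1}=H_t(\varphi_t)+2\sigma\operatorname{Im}\xi_t+O(\eta\sigma^4),\qquad H_t(\varphi)=\varphi+2\arg\big(1-2\eta\tilde g_te^{-\mathrm i\varphi}\big).$$
Moreover, $\varphi_t$ lies in the arc $\{\operatorname{Re}(\tilde g_te^{-\mathrm i\varphi})\ge\varepsilon/2\}$. This arc has length at most $\pi-c\varepsilon$, and $H_t'\ge1+\eta\varepsilon$ on it.

Condition on the auxiliary chain and on $\xi_t$ for $t>t_0$. Consider two sequences obeying these constraints whose values of $\operatorname{Im}\xi_{t_0}$ differ by at least $\sigma$. They start at least $\sigma^2$ apart and separate by a factor $1+\eta\varepsilon/2$ per step, so they cannot both survive $T_1$ steps. The run therefore continues with probability $O(\sigma+T\sigma^3)$, and a union bound over $t_0$ excludes long runs.

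By bounded variation, only $O(1/\varepsilon)$ maximal bad runs reach the level $-2\varepsilon$. Hence $\operatorname{Re}\omega_t\le-2\varepsilon$ for only $o(L/\eta)$ steps. Since $|\omega|-\operatorname{Re}\omega\le|\operatorname{Im}\omega|+2(\operatorname{Re}\omega)_-$, the left side of (10) is $O(\sqrt L)+O(\varepsilon L)+o(L)$. As $\varepsilon$ is arbitrary, (10) follows.

**Proof of the third claim.** Use the coupling from time zero with $\mathcal D=\{U_i,V_i:i\in D\}$, and pass to a joint subsequential limit. Up to any time $\tau<\min_{i\in D}\tau_i$, these variables are at most a positive power of $\alpha$, which is $o(\sigma^2)$. So the two limits agree up to $\tau$. The auxiliary chain $\tilde X$ satisfies
$$\mathbb E[f(A)\phi(\tilde X)]=\mathbb E\big[\mathbb E[f(A)\mid Y,A_{J\setminus D}]\,\phi(\tilde X)\big],$$
and this identity passes to the limit by stable convergence. $\square$

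## C Proof of Theorem 2

For a complex limit path, define
$$N_\tau(a)=\int_0^\tau|a^{\mathsf H}R|,\qquad\Lambda(\tau)=\int_0^\tau\|R\|,\qquad\mu(\tau)=1-\frac{\sqrt\pi}2\Lambda(\tau).$$
Each $N_\tau$ is a seminorm on $\mathbb C^m$, and $s_i(\tau)=N_\tau(a_i)$. For an independent standard Gaussian vector $a$, we have $\mathbb E_aN_\tau(a)=1-\mu(\tau)$. If the path uses at least $m$ columns, then $\Lambda(\infty)<\infty$, because the scores are bounded.

**Lemma 5.** *For a limit path on columns $J\supset\mathcal S^c\cup\{I\}$, we have $\mathbb P(N_\infty(a)\ge1)\le2m/(n-k-1)$.*

*Proof.* Take $o\notin\mathcal S\cup\{I\}$. Let $N^o$ be the seminorm of the path $x^{\{o\}}$, which is independent of $a_o$. By homogeneity, $N^o_\infty(a_o)\neq1$ almost surely. So $o$ is activated exactly when $N^o_\infty(a_o)>1$.

In that case fewer than $m$ other coordinates are active at time $\tau_o$. Otherwise they would also be active in $x^{\{o\}}$, whose residual would then be orthogonal to $m$ independent columns from time $\tau_o$ on. That residual would vanish, and $N^o_\infty(a_o)$ would equal $1$.

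Hence at most $m$ such coordinates are ever activated, and some $o$ has $\mathbb P(\tau_o<\infty)\le m/(n-k-1)$. For this $o$,
$$\mathbb P(N_\infty(a)\ge1)\le\mathbb P(\tau_o<\infty)+\mathbb P(N^o_\infty(a)\ge1)=2\,\mathbb P(\tau_o<\infty).\qquad\square$$

**Lemma 6.** *Let $N$ be a fixed seminorm with $\mathbb EN(a)=1-\mu<1$, and let $p=\mathbb P(N(a)\ge1)$.*

1. *We have $\mathbb P(N(a)>1-\mu/10)\le Cp^{4/5}$.*
2. *Let $\Pi$ be an orthogonal projection of rank at most $\ell$ with $\mathbb EN(a-\Pi a)\le1/4$. If $\mu\le1/(40\sqrt\ell)$, then $p\ge c\,\ell^{-5/4}$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The map $y\mapsto\Phi^{-1}(\mathbb P(N(a)\le y))$ is concave (Ehrhard, 1983). It is non-negative at $y=1-\mu$, because the median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Its value at $1-\mu/10$ is thus at least $0.9\,\Phi^{-1}(1-p)$. The first claim follows from Gaussian tail bounds, as $0.9^2>4/5$.

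For the second claim, put $\varepsilon=1/(10\sqrt\ell)$ and $a'=a+\varepsilon\Pi a$. The triangle inequality gives
$$\mathbb EN(a')\ge(1+\varepsilon)(1-\mu)-\varepsilon/4\ge1+\varepsilon/4.$$
The likelihood ratio of $a'$ to $a$ has second moment at most $(1-(2\varepsilon+\varepsilon^2)^2)^{-\ell}\le2$. By Hölder's inequality and the equivalence of moments of Gaussian seminorms,
$$\varepsilon/4\le\mathbb E(N(a')-1)_+\le\sqrt2\,(\mathbb EN(a)^{10})^{1/10}p^{2/5}\le Cp^{2/5}.\qquad\square$$

**Step 1: a lower bound on $\mu$.** If $\mu$ reaches $1/(40\sqrt m)$, then Lemma 6 with $\Pi$ the identity gives $\mathbb P_a(N_\infty(a)\ge1)\ge cm^{-5/4}$. By Lemma 5 and Markov's inequality, this has probability $O(m^{9/4}/n)=o(1)$. So we may assume that $\mu(\infty)\ge1/(40\sqrt m)$.

**Step 2: small entries behave like noise.** We use a variant of the leave-one-out method (Ma et al., 2018). Let $\kappa=k^{-2}$. For $i,j\in\mathcal S\setminus\{I\}$, write $i\succ j$ if $|x_j^*|\le\kappa|x_i^*|$. For such a pair put
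$$\rho=x_j^*/x_i^*,\qquad a_{ij}=\frac{a_j-\bar\rho a_i}{\sqrt{1+|\rho|^2}}.$$
The observations depend on $a_i,a_j$ only through $a_i+\rho a_j$, which is independent of $a_{ij}$. By Lemma 1, $a_{ij}$ is a standard Gaussian vector independent of the seminorms of the path $x^{\{i,j\}}$. That path agrees with $x$ before $\min(\tau_i,\tau_j)$. Since $N_\tau(a_i)\le1$ and $N_\tau(a_j)\le1$, we also have
$$|s_j(\tau)-N_\tau(a_{ij})|\le2\kappa. \tag{11}$$

Apply the first claim of Lemma 6 to the path $x^{\{i,j\}}$ at the $O(\log k)$ times at which its function $\mu$ first equals $1,\frac12,\frac14,\dots$, down to $1/(80\sqrt m)$. Apply it also at $\tau=\infty$ if $\mu(\infty)>0$. By monotonicity in $\tau$, on this path
$$N_\tau(a_{ij})\le1-\mu(\tau)/20\quad\text{whenever }\mu(\tau)\ge1/(40\sqrt m).$$
By Lemma 5 and Jensen's inequality, this fails with probability $O((m/n)^{4/5}\log k)=o(k^{-2})$.

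Take a union bound over pairs and use (11) and Step 1. With probability $1-o(1)$,
$$1-s_j(\tau)\ge\mu(\tau)/40\qquad\text{for all }i\succ j\text{ and }\tau\le\min(\tau_i,\tau_j). \tag{12}$$

**Step 3: counting activations.** For $j\in\mathcal S'\setminus\{I\}$, let $\tau_j^-=\max_{i\succ j}\tau_i$, with $\tau_j^-=0$ if there is no such $i$. By (12), $\tau_j^-<\tau_j$. Since $\mu$ is non-increasing,
$$\int_{\tau_j^-}^{\tau_j}\frac{|g_j|}{\mu}\ge\frac{1-s_j(\tau_j^-)}{\mu(\tau_j^-)}\ge\frac1{40}.$$

Fix $\tau_0\ge0$. Split the indices $j$ with $\tau_j^-\ge\tau_0$ into blocks $B_l=\{j:\kappa^{l+1}<|x_j^*|\le\kappa^l\}$. Intervals $(\tau_j^-,\tau_j)$ from blocks at least two apart are disjoint, so at most two blocks contribute at any time. With probability $1-o(1)$ we have $\|A_{\mathcal S}\|\le C\sqrt m$, and hence $\sum_{j\in B_l}|g_j|\le C\sqrt{m|B_l|}\,\|R\|$. Summing the last display with weights $|B_l|^{-1/2}$ gives
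$$\sum_l\sqrt{|B_l|}\le C\sqrt m\int_{\tau_0}^\infty\frac{\|R\|}\mu\le C\sqrt m\,\log\frac{\mu(\tau_0)}{\mu(\infty)}. \tag{13}$$
This holds simultaneously for all $\tau_0$. Take $\tau_0=0$. By (3) and Step 1,
$$\Gamma(x^*_{\mathcal S'})\le1+\sum_l\Gamma(x^*_{B_l})\le1+C\sqrt{\log k}\sum_l\sqrt{|B_l|}\le C\sqrt m\log^{3/2}k.\qquad\square$$

## D Proof of Theorem 3

We study the *restricted path* $x^{\mathcal S^c}$, which uses only the columns in $\mathcal S$, and denote it by $x$. Assume that $k\log^4n\le m\le n$. Write $\hat{\mathbb E}$ for the average over the $m$ rows, and let $\nu=\mathbb E|A_{11}|^4\in\{2,3\}$.

The following standard bounds hold with probability $1-o(1)$, uniformly over $h\in\mathbb K^{\mathcal S}$. Here $\zeta=Ah$ and $r=\operatorname{Re}(\overline{Ax^*}\odot\zeta)$.

- **(C1)** $\|\zeta\|_\infty\le C\sqrt{k\log n}\,\|h\|$.
- **(C2)** The averages of $|\zeta|^2$, $Y|\zeta|^2$, $Y^2|\zeta|^2$, $r^2$ and $Yr^2$ differ from their expectations by at most $C\sqrt{k\log^3n/m}\,\|h\|^2$.
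- **(C3)** For each fixed bounded Lipschitz $\phi$ and $\|h\|\le2$, the average $\hat{\mathbb E}\phi(\zeta,Ax^*)$ differs from its expectation by $o(1)$.

Bound (C1) follows from $\max|A_{ji}|\le C\sqrt{\log n}$, and (C3) from Hoeffding's inequality on a net. For (C2), condition on $Ax^*$. On the orthogonal complement of $x^*$, use Bernstein's inequality on a net, with weights of size $O(\log^2n)$ and mean square $O(1)$ (Vershynin, 2012). The cross terms are conditionally Gaussian, and Chebyshev's inequality handles the direction $x^*$.

Let $x^\circ$ be the unimodular multiple of $x^*$ nearest to $x=x(\tau)$. Put
$$h=x-x^\circ,\qquad d=\|h\|,\qquad z^\circ=Ax^\circ,\qquad P=\operatorname{Re}\langle g,h\rangle,\qquad Q=\hat{\mathbb E}|Ah|^4.$$
Split the residual as $R=R_1+R_2$, where
$$R_1=\frac1m\big(Y\odot Ah+(z^\circ)^2\odot\overline{Ah}\big).$$

**Lemma 7.** *With probability $1-o(1)$, at all times,*
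$$P\ge c(d^2+Q),\qquad\|R_1\|\le\frac{Cd}{\sqrt m},\qquad\|R_2\|\le C\sqrt{\frac{k\log n}m}\,P. \tag{14}$$
*Over $\mathbb R$, the vector $x^\circ$ does not depend on $\tau$.*

*Proof.* For non-zero $x\in\mathbb K^{\mathcal S}$, let $\varrho=|\langle x^*,x\rangle|/\|x\|$. By (C2), and by (C3) with truncation,
$$M_2:=\hat{\mathbb E}Y|Ax|^2=\big(1+(\nu-1)\varrho^2+o(1)\big)\|x\|^2,\qquad M_4:=\hat{\mathbb E}|Ax|^4\ge(\nu-o(1))\|x\|^4.$$
On the $I$-th coordinate axis, the second relation is an equality by the law of large numbers. Also,
$$4F(0)-4F(x)=2M_2-M_4\le M_2^2/M_4,$$
with equality when $M_2=M_4$. The path satisfies $M_2=M_4$, since $\langle g,x\rangle=0$.

The point $x(0)$ lies on the $I$-th axis, and it is non-zero because $F(X^0)<F(0)$. It follows that every $x$ with $F(x)\le F(x(0))+o(1)$ satisfies $\varrho^2\ge|x_I^*|^2-o(1)$ and $\|x\|\ge c$. Over $\mathbb R$, the connectivity statement of Lemma 1 now shows that $x^\circ$ is constant. For the remaining estimates, which concern one time only, we rotate $x$ so that $x^\circ=x^*$.

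Suppose first that $d\ge d_0$, for a constant $d_0$ chosen below. From $M_2=M_4$ we get $M_4\le C$, hence $Q\le C$, and
$$\nu\|x\|^2\le1+(\nu-1)\varrho^2+o(1).$$
This inequality implies $d^2\le C(1-\|x\|^2)+o(1)$. With $z=Ax$,
$$P=-\operatorname{Re}\langle g,x^*\rangle=-\hat{\mathbb E}\big(|z|^2-Y\big)\operatorname{Re}(\bar zz^\circ)=\nu\varrho\|x\|\big(1-\|x\|^2\big)+o(1).$$
The last step uses (C3) after truncation at a level $K$. The truncated rows form a fraction $O(K^{-2})$ of all rows. They contribute $O(K^{-1/6})$ by Hölder's inequality, since $M_4$ and $\hat{\mathbb E}Y^3$ are bounded. Thus $P\ge c\ge c'(d^2+Q)$.

For $d\le d_0$, we prove a version of the local curvature condition of Candès et al. (2015). We have $P=\hat{\mathbb E}(2r^2+3r|\zeta|^2+|\zeta|^4)$. The expression $r^2+3r|\zeta|^2+\frac12|\zeta|^4$ is at least $-2|\zeta|^4$, and it is negative only if $|\zeta|^2<36Y$. Hence, for any $K$,
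$$P\ge\hat{\mathbb E}r^2+\tfrac12Q-2K^4d^4-72\,\hat{\mathbb E}\big[Y|\zeta|^2\mathbf 1\{|\zeta|>Kd\}\big].$$
As $\langle x^*,h\rangle$ is real, $\mathbb Er^2\ge d^2/2$, and so $\hat{\mathbb E}r^2\ge d^2/3$. Apply (C2) to $Y|\zeta|^2$ and (C3) to a truncation of $Y|\zeta/d|^2$, and subtract. For a large constant $K$, this bounds the last average by $d^2/1000$. Choosing $d_0$ small proves the first bound in (14).

The second bound follows from (C2). Entrywise, $m|R_2|\le3\sqrt Y|\zeta|^2+|\zeta|^3$. So (C1) and (C2) give $\sqrt m\|R_2\|\le C\sqrt{k\log n}\,(d^2+d\sqrt Q)$, which proves the third bound. $\square$

**The restricted path recovers the signal.** Since $P=-\operatorname{Re}\langle g,x^\circ\rangle$ and all scores are at most one, $\int_0^\infty P\le\|x^*\|_1$ over either field. Consequently,
$$\int_0^\infty\|R_2\|\le C\|x^*\|_1\sqrt{k\log n/m}. \tag{15}$$
If $d>0$, then $P>0$, so some $i\in\mathcal S$ has $g_i\ne0$ and hence $x_i=0$. In that case $P\ge c\min_{i\in\mathcal S}|x_i^*|^2$. Thus $d=0$ after a finite time. By Lemma 1, it remains to show that the scores of the columns outside $\mathcal S$, computed along the restricted path, stay below one.

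**The complex case.** Let $\mathcal O(\tau)=\{i\in\mathcal S:\tau_i>\tau\}$ and $e(\tau)=\|x^*_{\mathcal O(\tau)}\|$. Then
$$e\le d,\qquad cd^2\le P\le\sum_{i\in\mathcal O}|x_i^*||g_i|. \tag{16}$$
Divide by $d$ where $d>0$, integrate, and use $\int|g_i|\le1$. By the reordering property in Section 2,
$$c\int_0^\infty d\le\sum_{i\in\mathcal S}\frac{|x_i^*|}{\|x^*_{\{l:\tau_l\ge\tau_i\}}\|}\le\Gamma(x^*).$$
With (14) and (15), this gives
$$\Lambda(\infty)\le C\big(\Gamma(x^*)+\|x^*\|_1\sqrt{k\log n}\big)/\sqrt m.$$
The seminorm $N_\infty$ is $\Lambda(\infty)$-Lipschitz and independent of the columns outside $\mathcal S$. By Gaussian concentration, with probability $1-o(1)$ all their scores are at most $C\Lambda(\infty)\sqrt{\log n}<1$.

**The real case.** Let $\lambda(\tau)=\int_0^\tau R$, so that $\|A_{\mathcal S}^{\mathsf T}\lambda\|\le\sqrt k$. We have $A_{\mathcal S}^{\mathsf T}R_1=\hat Hh$ for a fixed symmetric matrix $\hat H$, whose eigenvalues are at least one by (C2). With (15), this gives $\|\int_0^\tau h\|\le C\|x^*\|_1\sqrt{k\log n}$. Since $R_1$ is a fixed linear function of $h$,
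$$\sup_\tau\|\lambda(\tau)\|\le C\|x^*\|_1\sqrt{k\log n/m}.$$

To make the bound on the scores uniform in time, we cover the curve $\lambda$ by a small net. By (C2) and (14), $F\le C(d^2+Q)\le CP$. As $F$ is non-increasing, $F(x(\tau))\le C\|x^*\|_1/\tau$. Conversely, the Cauchy–Schwarz inequality gives $P\le C\sqrt F\sqrt{d^2+Q}$, so $P\le CF$. Thus $P$ and $F$ are comparable.

Split time into intervals on which $\sqrt F$ lies in a dyadic range $(y,2y]$. On such an interval, (14) gives $\|g_{\mathcal S}\|\le C\sqrt m\|R\|\le Cny$. Hence the entries with $|x_i^*|<y/n^3$ contribute at most $P/2$ to $P=-\langle g,x^\circ\rangle$. The entries with $|x_i^*|>Cy\ge d$ have $x_i\ne0$, so they contribute nothing.

It follows that some $|x_i^*|$ lies in $[y/n^3,Cy]$, so there are $O(k\log n)$ intervals. Moreover, $\int P\le Cky$ over each interval. Its duration is therefore $O(k/y)$, and $\lambda$ travels a distance $O(kn)$ during it. The curve $\lambda$ thus has length at most $n^4$, and it has an $n^{-2}$-net of $O(n^6)$ points.

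A union bound over this net gives, with probability $1-o(1)$,
$$\max_{i\notin\mathcal S}\sup_\tau|a_i^{\mathsf T}\lambda(\tau)|\le C\sqrt{\log n}\,\sup_\tau\|\lambda(\tau)\|+o(1)<1.\qquad\square$$

## E Proof of Theorem 4

Since $\Gamma(x^*)\ge k\sqrt{1-q^2}$, Theorem 2 covers $m\le k^2/\log^4k$. Assume that $m$ is larger. Then $\|x^*\|_1=O(1)$, and Lemma 7, (15) and (16) apply. Constants may depend on $q$, $\varepsilon$ and $C_0$. Put
$$\delta=k^{-1/2}\log^4k,\qquad\gamma=k^{-1/2}\log^7k,\qquad\tau^\sharp=\inf\{\tau:\mu(\tau)\le\gamma\log k\},$$
and let $b=O(\log k)$ be the least integer with $q^b\le\kappa=k^{-2}$. Steps 1 to 3 concern the restricted path.

While $j\in\mathcal O$, we have $d\ge\max(|x_l^*|,|x_j^*|)$ for every $l\in\mathcal O$. Dividing (16) by $d^2$ or by $d$, integrating and summing geometric series gives
$$|x_j^*|\tau_j\le C,\qquad\int_{\mathcal T}d\le C(j-j'+1), \tag{17}$$
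where $\mathcal T$ is any interval on which $j\in\mathcal O\subset\{j',\dots,k\}$. Note that $e\le\kappa$ once the first $b$ coordinates are active. So the period with $e>\kappa$ contributes $O(b)$ to $\int d$.

**Step 1: linearization.** Suppose that $e\le\kappa$. By (14) and (16),
$$P\le e\|g_{\mathcal S}\|\le Ce\big(d+\sqrt{k\log n}\,P\big).$$
Hence $d\le Ce$ and $P\le Ce^2$. Put $s=\langle x^\circ,h\rangle\in\mathbb R$. The population Hessian at $x^\circ$ maps $h$ to $h+3sx^\circ$, so (C2) and (14) give
$$g_{\mathcal S}=h+3sx^\circ+O(\delta e).$$
Since $|\langle x^\circ,g\rangle|\le Ce^2$, it follows that $s=O(\delta e)$. Now $g$ vanishes on $\mathcal S\setminus\mathcal O$, while $h=-x^\circ$ on $\mathcal O$. Also, $m\|R_1\|^2=4\hat{\mathbb E}Yr^2$ and $\mathbb EYr^2=d^2+5s^2$. Therefore
$$\|h_{\mathcal S\setminus\mathcal O}\|=O(\delta e),\qquad|g_j|=|x_j^*|+O(\delta e)\ \text{ for }j\in\mathcal O,\qquad\|R\|=\frac{(2+o(1))e}{\sqrt m}. \tag{18}$$

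**Step 2: concentration of the scores.** Fix a unit vector $v$. By the formula for $R_1$ and (C2), there are time-independent weights $w_l\ge0$ with $\|w\|\le C/\sqrt m$ and $|v^{\mathsf H}R_1|\le\sum_lw_l|h_l|$. Using (15), (17), (18) and $\int e\le Ck$, we obtain
$$N_\infty(v)\le\sum_lw_l|x_l^*|\tau_l+\frac C{\sqrt m}\big(\delta k+b+\sqrt{k\log n}\big)\le\frac{C\log^6k}{\sqrt k}.$$
This bounds the Lipschitz constant of every $N_\tau$.

Let $a$ be a standard Gaussian vector independent of a given path. Apply Gaussian concentration at $n^4$ equally spaced values of $\Lambda\in[0,n]$. With probability $1-O(n^{-3})$,
$$|N_\tau(a)-1+\mu(\tau)|\le C\operatorname{Lip}(N_\tau)\sqrt{\log n}+1/n\quad\text{whenever }\Lambda(\tau)\le n.$$
We use this for each column outside $\mathcal S$ and the restricted path. We also use it for each vector $a_{ij}$ of Appendix C and the restricted path with $i,j$ deleted. Together with (11), it gives, with probability $1-o(1)$,
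$$|1-s_j(\tau)-\mu(\tau)|\le\gamma \tag{19}$$
for all $j\notin\mathcal S$ and all $\tau$, and for all $i\succ j$ and $\tau\le\min(\tau_i,\tau_j)$.

Two consequences follow. The full path equals the restricted path up to $\tau^\sharp$. Moreover, if $\tau_j\le\tau^\sharp$, then all $i\le j-b$ are activated before $j$.

**Step 3: activation times.** We claim that, for $j\ge3b$ and $\tau\le\min(\tau_j,\tau^\sharp)$,
$$1-s_j(\tau)=\mu(\tau)-|x_j^*|\tau+O(\gamma). \tag{20}$$
For $\tau\le\tau_{j-b}$ this follows from (19), since $|x_j^*|\tau\le C\kappa$ by (17). After $\tau_{j-b}$, all coordinates up to $j-2b$ are active. So (18) applies, and $\int_{\tau_{j-b}}^\tau e=O(b)$ by (17). On this interval, $s_j$ increases by $|x_j^*|(\tau-\tau_{j-b})+O(\delta b)$, and $\mu$ changes by $O(b/\sqrt m)$. This proves (20).

Before $\tau^\sharp$ we have $\gamma=o(\mu)$. By (20), the coordinates $j\ge3b$ are therefore activated in their natural order up to $\tau^\sharp$, at times
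$$\tau_j=(1+o(1))\,\mu(\tau_j)/|x_j^*|.$$
By (14), (15) and (17), $\mu(\tau_{4b})=1-o(1)$.

For $j>4b$, we have $\mathcal O=\{j,\dots,k\}$ between $\tau_{j-1}$ and $\min(\tau_j,\tau^\sharp)$. By (17) and (18), $\mu$ changes there by $O(m^{-1/2})=o(\mu)$. If $\tau_j\le\tau^\sharp$, this stage has length $(1-q+o(1))\mu(\tau_j)/|x_j^*|$, and (18) gives
$$\log\frac{\mu(\tau_{j-1})}{\mu(\tau_j)}=(1+o(1))\,\vartheta\sqrt{1-q^{2(k-j+1)}},\qquad\vartheta=\sqrt{\frac{\pi(1-q)}{(1+q)m}}.$$
Summing over the stages yields
$$\log\frac1{\mu(\tau_j)}=(1+o(1))\,j\vartheta+o(1)\qquad\text{for }j\ge4b\text{ with }\tau_j\le\tau^\sharp. \tag{21}$$

**Step 4: the threshold.** We have
$$k\vartheta=\tfrac12\sqrt{m_*/m}\,\log k,\qquad \log\frac1{\gamma\log k}=\big(\tfrac12+o(1)\big)\log k.$$

Suppose that $m\ge(1+\varepsilon)m_*$. By (21) and the bound on the change of $\mu$ within a stage, $\mu$ never reaches $\gamma\log k$. So $\tau^\sharp=\infty$, and the full path equals the restricted path, which recovers $x^*$.

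Suppose that $m\le(1-\varepsilon)m_*$. By (21), no coordinate $j>(1-\varepsilon/3)k$ is active at time $\tau^\sharp$. This time is finite, because the restricted path eventually activates all of $\mathcal S$. From now on we follow the full path.

Let $\Pi$ be the projection onto the span of the $2k$ vectors $Y\odot a_i$ and $(Ax^*)^2\odot\bar a_i$, for $i\in\mathcal S$. Before $\tau^\sharp$, this span contains $R_1$. At any time $\tau$ with $\mu(\tau)>0$, (15) therefore gives
$$\mathbb E_aN_\tau(a-\Pi a)\le\int_0^{\tau^\sharp}\|R_2\|+\mu(\tau^\sharp)=o(1).$$
Repeat Step 1 of Appendix C with this projection. It shows that $\mu(\infty)\ge1/(40\sqrt{2k})$ with probability $1-o(1)$.

If HWF recovered $x^*$, every $j>(1-\varepsilon/3)k+b$ would be activated, with $\tau_j^-\ge\tau^\sharp$. Each block in (13) has at most $b+1$ elements. So (13) with $\tau_0=\tau^\sharp$ would give
$$\frac{ck}{\sqrt{\log k}}\le C\sqrt m\,\log\big(40\sqrt{2k}\,\gamma\log k\big)\le\frac{Ck\log\log k}{\log k}.$$
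This is false for large $k$, which completes the proof. $\square$
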